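\documentclass[12pt]{article}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem*{Prop}{Proposition}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}

\title{A critical temperature for the gain of informed traders\\ in the Glosten-Milgrom model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Glosten-Milgrom model with a two-valued asset, the expected total gain of informed traders is an analytic function of the market temperature. We show that the distribution of the gain nevertheless has a phase transition. There is a critical fraction $\nu_c$ of informed traders, between $0.49$ and $0.51$, such that {\em i)} for every $\nu>\nu_c$ the gain is confined to a set of dimension less than one, and {\em ii)} for every $\nu<\nu_c$ outside a set of Hausdorff dimension zero it has a density. Exceptions do occur, and they depend on the prior. At $\nu=\sqrt5-2$ the gain is singular if the two values of the asset are equally likely, but it has a density for almost every prior. Finally, given $s$, for every sufficiently small $\nu$ and almost every prior the gain has a density of class $C^s$.
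\end{abstract}

A quantity that plays the role of a temperature invites the question of whether anything happens at a particular value of it. Touzo, Marsili and Zagier~\cite{TMZ} attached a temperature $T$ to the Glosten-Milgrom (GM) model of a market with informed traders~\cite{GM}. They proved that the total gain $G$ of these traders satisfies $\E[G]\le TH[Y]$, where $H[Y]$ is the entropy of the asset value, just as the work of a Szil\'ard engine does. Their formula for $\E[G]$ is analytic for all $T>0$, so the mean singles out no temperature.

Much less is known about the distribution of $G$. The work of the optimal engine takes at most two values. Carmier~\cite{Carmier}, who extended the inequality to finite times, found in simulations that the gain is broadly distributed. Here we ask whether the gain has a probability density at all.

The answer depends on the temperature. Prices move on a ladder, and $G$ is determined by the number of informed trades on each rung. Each new rung adds an entropy $S$ to this record, while the profit per trade shrinks asymptotically by a factor $e^{-h}$. We prove that, outside a set of temperatures of Hausdorff dimension zero,
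\begin{equation}\label{main}
\dim G=\min\,(1,\,S/h)\,.
\end{equation}
We also prove that $S-h$ changes sign exactly once, at a temperature $T_c$ between $1.17$ and $1.26$. Below $T_c$ the law of $G$ is always singular. Above $T_c$ it has a density, again outside a set of temperatures of dimension zero.

This recalls the theory of Bernoulli convolutions $\sum\pm q^n$. These are singular when $1/q\in(1,2)$ is a Pisot number~\cite{Erdos39}, and a recent preprint gives further singular examples~\cite{OpenAI}. They have a density for almost every $q>1/2$~\cite{Solomyak}, and in fact outside a set of dimension zero~\cite{Hochman,Shmerkin}. Dimension formulas are also known for ergodic digits from a finite alphabet~\cite{JR}, and Bernoulli convolutions have appeared in economics as steady states of growth models~\cite{MMP}. Our proof of Eq.~\eqref{main} and of the generic existence of a density rests on the theorems of Hochman and Shmerkin.

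The gain, however, is not a power series. Bayes's rule makes it a random Lambert series, and this has consequences with no counterpart for Bernoulli convolutions. In a power series the prior would be a mere scale factor. Here it can decide whether a density exists: we exhibit a temperature above $T_c$ at which $G$ is singular for the symmetric prior and has a density for almost every prior. The same nonlinearity gives a density at {\em every} sufficiently high temperature, for almost every prior.

Section~\ref{sec:model} recalls the model. In Section~\ref{sec:phase} we describe the record of informed trades, locate the critical temperature and state the results. The remaining proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} discusses what is left open.

\section{The Glosten-Milgrom model and its gain}\label{sec:model}

We use the version of the model studied in~\cite{TMZ}. An asset has value $Y\in\{0,1\}$, with $P(Y=1)=p\in(0,1)$. At each time one trader buys or sells one unit. With probability $\nu\in(0,1)$ he is informed, in which case he buys if $Y=1$ and sells if $Y=0$. Otherwise he tosses a fair coin. The market maker executes each order at the expected value of $Y$ given all orders so far, including the current one. We write
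\[
\alpha=\frac{1+\nu}2\,,\qquad \beta=\frac{1-\nu}2\,,\qquad q=\frac\beta\alpha=e^{-h}\,,\qquad x=\frac{1-p}p\,.
\]
The market temperature of~\cite{TMZ} is $T=1/(\alpha h)$, a decreasing function of $\nu$.

By Bayes's rule, the price is $1/(1+xq^n)$ when buys outnumber sells by $n$. Suppose that $Y=1$. Each order is then an informed buy, a noise buy or a noise sell, with probabilities $\nu$, $\beta$ and $\beta$. The order imbalance is thus a random walk with positive drift. A buy that takes it from $n-1$ to $n$ is said to be {\em at level} $n$. If $N_n$ is the total number of informed buys at level $n$, then
\begin{equation}\label{G}
\boxed{\ G=\sum_{n\in\Z}N_n\,w_n\,,\qquad w_n=\frac{xq^n}{1+xq^n}\,.\ }
\end{equation}
Almost surely only finitely many trades occur at levels $n\le0$.

The case $Y=0$ is obtained by replacing $x$ with $1/x$, and the law of $G$ is a mixture of the two conditional laws. It is therefore enough to prove our results conditional on $Y=1$, which we assume in all derivations.

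\section{The Phase Diagram of the GM model}\label{sec:phase}

We first split the record $N=(N_n)$ into independent pieces. We then compare its entropy with $h$ and state what follows for the gain.\footnote{Logarithms are natural, $H[\cdot]$ is the Shannon entropy and $H_2(t)=-t\log t-(1-t)\log(1-t)$. We write $e(t)=e^{2\pi it}$, and $\|t\|$ for the distance from $t$ to $\Z$. For a random variable $X$, $\dim X$ is the infimum of the Hausdorff dimensions of Borel sets $A$ with $P(X\in A)>0$.}

\subsection{The record of informed trades}

A {\em cluster} is a nonzero, finitely supported vector $\gamma=(\gamma_n)_{n\in\Z}$ of non-negative integers. Its size is $|\gamma|=\sum_n\gamma_n$. Put
\[
u=\sqrt{\frac\nu{2-\nu}}\,,\qquad \rho=\frac{1-u}{1+u}\,,\qquad M(d)=u\rho^{|d-1|}\,,\qquad \kappa=M(0)=u\rho\,.
\]
For a cluster of size $k$ define the translation invariant weight
\begin{equation}\label{lambda}
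\lambda(\gamma)=\frac1k\sum_{(n_1,\dots,n_k)}\ \prod_{i=1}^kM(n_{i+1}-n_i)\,,\qquad n_{k+1}=n_1\,,
\end{equation}
where the sum is over sequences in which each $n$ occurs $\gamma_n$ times. Clusters of size one have weight $\kappa$. The following is a form of the loop-soup decomposition of a random walk (see~\cite{LeJan}).

\begin{Lem}\label{lem:dec}
The record $N$ has the law of
\begin{equation}\label{dec}
N_n=\eps_n1_{n\ge1}+\sum_\gamma P_\gamma\,\gamma_n\qquad(n\in\Z)\,,
\end{equation}
where all the $\eps_n$ and $P_\gamma$ are independent. The coins $\eps_n\in\{0,1\}$ satisfy $P(\eps_n=0)=q$. Each $P_\gamma$ is Poisson, with mean $\lambda(\gamma)$ whenever the support of $\gamma$ meets $[1,\infty)$.
\end{Lem}

\begin{proof}
Cut the walk into its independent first passages from $n-1$ to $n$, for $n\ge1$. A passage consists of a geometric number of excursions below $n-1$, followed by a buy. This last buy is informed with probability $\nu/\alpha=1-q$, independently of the rest, which gives $\eps_n$.

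Let $f_n$ be the generating function of the informed buys in one excursion, with one variable per level. Each excursion is weighted by the product of its step probabilities, so that $f_n=\beta$ when all variables equal $1$. The excursions of the passage together have generating function
\[
\frac\alpha{1-f_n}=\exp\sum_{j\ge1}\frac{f_n^{\,j}-\beta^j}j\,.
\]
This is a compound Poisson law. A closed path that starts at its maximum $n-1$ and consists of $j$ excursions has intensity equal to its weight divided by $j$. As $n\ge1$ varies, we obtain every closed path, started at its maximum, that has an informed buy at a positive level.

Now consider the cyclic shifts of a closed path with $k$ informed buys. The sum of weight$/j$ over the shifts that start at the maximum equals the sum of weight$/k$ over those that start just after an informed buy, since both equal the sum of weight/length over all shifts. The displacement from one informed buy to the next has generating function $\nu z/(1-\beta z-\beta/z)=\sum_dM(d)z^d$. Summing over the noise trades therefore gives Eq.~\eqref{lambda}.
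\end{proof}

Taking $z=\sqrt q$ in the last generating function shows that $M^{*k}(0)\le\bigl(\frac{\sqrt q+q}{1+q}\bigr)^k$. Hence
\begin{equation}\label{mom}
\sum_\gamma\lambda(\gamma)\,\gamma_0\,|\gamma|=\sum_{k\ge1}k\,M^{*k}(0)<\infty\,.
\end{equation}
By Eq.~\eqref{dec}, $(N_n)_{n\ge1}$ is stationary and ergodic. We denote its entropy per level by
\[
S=\lim_{L\to\infty}\frac1LH[N_1,\dots,N_L]=\inf_L\frac1LH[N_1,\dots,N_L]\,.
\]

\subsection{The critical temperature}

The number $U_n$ of all buys at a level $n\ge1$ satisfies $P(U_n=j)=(1-q)q^{j-1}$, and each of them is informed with probability $1-q$. Thus $P(N_n=0)=\beta$ and $P(N_n=j)=\alpha^2\beta^{j-1}$ for $j\ge1$. In particular $\E[N_n]=1$ and $H[N_n]=2H_2(\beta)$.

Before each of the $U_{n+1}$ buys at level $n+1$, the walk makes a geometric number of excursions below $n$, and each excursion contains one buy at level $n$. Therefore
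\[
N_n=\eps_n+g_1+\dots+g_{U_{n+1}}\,,\qquad P(g_i=j)=(1-\tau)\tau^j\,,\qquad\tau=\frac{\beta(1-q)}{1-\beta q}\,.
\]
Here $\eps_n$ and the $g_i$ are independent of each other and of $(U_{n+1},N_{n+1},N_{n+2},\dots)$, so $S\ge H[N_n|U_{n+1}]$. Adding an independent variable cannot lower the entropy, and we obtain
\begin{equation}\label{bounds}
(1-q)\,H[\eps_1+g_1]+q\,H[\eps_1+g_1+g_2]\ \le\ S\ \le\ 2H_2(\beta)\,.
\end{equation}

\begin{Lem}\label{lem:crit}
There is $\nu_c\in[0.49,0.51]$ such that $S>h$ for $\nu<\nu_c$ and $S<h$ for $\nu>\nu_c$.
\end{Lem}

\begin{proof}
If $\nu<1/3$, then $q>1/2$ and $S\ge H_2(q)>h$. At $\nu=0.49$ the two entropies on the left of Eq.~\eqref{bounds} exceed $1.013$ and $1.213$, so $S>1.08$, while $h<1.073$. At $\nu=0.51$ we have $S<1.114$ and $h>1.125$. It remains to show that $S-h$ is strictly decreasing on $[1/3,1)$.

Let $1/3\le\nu'<\nu$, so that $q<q'\le1/2$. Each product in Eq.~\eqref{lambda} has the form $\kappa^k\rho^j$ with $j\ge0$, because the increments $n_{i+1}-n_i$ sum to zero. Both $\rho$ and $\kappa=u(1-u)/(1+u)$ decrease with $u$ for $u\ge\sqrt2-1$, and here $u\ge1/\sqrt5>\sqrt2-1$. So passing from $\nu$ to $\nu'$ increases every $\lambda(\gamma)$. This adds independent clusters and cannot lower $H[N_1,\dots,N_L]$.

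Next change the law of the $L$ coins, one at a time. As a function of the parameter $q$ of one coin, $H[N_1,\dots,N_L]$ is a constant plus the mutual information $I(q)$ between that coin and $(N_1,\dots,N_L)$. The function $I$ is concave and at most $\log2$, and $I(1)=0$. Hence
\[
I(q)-I(q')\le I(q)\,\frac{q'-q}{1-q}\le2(q'-q)\log2\,.
\]
So $S$ drops by at most $2(q'-q)\log2$. But $h$ drops by $\log(q'/q)\ge2(q'-q)$, which is larger.
\end{proof}

We set $T_c=T(\nu_c)$, so that $1.17<T_c<1.26$.

\subsection{The Law of the Gain}

The law of $G$ has no atoms. Indeed, by L\'evy's theorem on sums of independent discrete variables, its independent summand $\sum_{n\ge1}\eps_nw_n$ has none. Our first result describes the two phases.

\begin{Thm}\label{T1}
There is a set $E\subset(0,1)$ of Hausdorff dimension zero such that the following hold for every prior $p\in(0,1)$.
\begin{itemize}
\item[(a)] If $\nu>\nu_c$, the law of $G$ is singular and is carried by a set of dimension at most $S/h<1$.
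\item[(b)] If $\nu\notin E$, then $\dim G=\min(1,S/h)$.
\item[(c)] If $\nu<\nu_c$ and $\nu\notin E$, then $G$ has a density.
\end{itemize}
\end{Thm}

Both bounds in Eq.~\eqref{bounds} are asymptotic to $2qh$ as $\nu\to1$, so $S/h\sim1-\nu$. In a very cold market with $\nu\notin E$, the dimension of the gain is thus close to the fraction of noise traders.

The second result concerns individual temperatures and shows the role of the prior. Recall that a Pisot number is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$.

\begin{Thm}\label{T2}\leavevmode
\begin{itemize}
\item[(a)] If $\frac{1+\nu}{1-\nu}$ is a Pisot number other than $2$ and $p=1/2$, the law of $G$ is singular.
\item[(b)] For every $\nu\in[0.18,0.24]$, the gain has a density for almost every $p$.
\item[(c)] Given an integer $s\ge0$ and $\delta>0$, there is $\nu_0>0$ with the following property. For every $\nu<\nu_0$, the gain has a density of class $C^s$ for all $p$ outside a set (depending on $\nu$) of Hausdorff dimension at most $\delta$.
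\end{itemize}
\end{Thm}

There are infinitely many Pisot numbers below $2$, so $E\cap(0,\nu_c)$ is infinite. The golden ratio corresponds to $\nu=\sqrt5-2\approx0.236$, where both (a) and (b) apply. At this temperature the gain is singular for $p=1/2$ and has a density for almost every $p$.

\section{Dimension and Fourier estimates for the gain}\label{sec:proofs}

We use three published results. A law has {\em power decay} if its Fourier transform is $O(|\xi|^{-c})$ for some $c>0$.
\begin{itemize}
\item[(A)] \cite[Theorems 1.7 and 1.8]{Hochman} Let $\mathcal V\subset\Z^L$ be finite. For $q=e^{-h}$ outside a set of dimension zero, whenever the consecutive blocks of length $L$ of $(a_n)_{n\ge1}$ are i.i.d.\ with support $\mathcal V$, we have $\dim\sum a_nq^n=\min\bigl(1,H[a_1,\dots,a_L]/(Lh)\bigr)$. (Hochman's non-degeneracy condition holds because distinct sequences give distinct power series.)
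\item[(B)] \cite[Proposition 2.3]{Shmerkin} For $a\in(0,1)$ outside a set of dimension zero, $\sum_{j\ge0}\eps_ja^j$ has power decay for all non-constant i.i.d.\ coins $\eps_j$.
\item[(C)] \cite[Lemma 2.1]{Shmerkin} If $X$ and $X'$ are independent, $\dim X=1$ and $X'$ has power decay, then $X+X'$ has a density.
\end{itemize}
We also use standard facts about $\dim X$. It is the essential infimum of the lower local dimension of the law. It satisfies $H[\lfloor X/r\rfloor]\ge(\dim X-o(1))\log(1/r)$ as $r\to0$. An almost sure lower bound for the dimension of conditional laws of $X$ is also a lower bound for $\dim X$.

\medskip
{\bf 1.} We begin with the upper bound on the dimension. Fix $\delta>0$ and apply the Shannon-McMillan-Breiman theorem for countable alphabets of finite entropy~\cite{Chung}. Almost surely, for all large $n$, the word $(N_1,\dots,N_n)$ has probability at least $e^{-n(S+\delta)}$. There are at most $e^{n(S+\delta)}$ such words. Also $\sum_{l>n}N_lw_l$ has mean $O(q^n)$, so by Borel-Cantelli it is at most $n^2q^n$ for all large $n$.

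Thus $\sum_{l\ge1}N_lw_l$ eventually lies in a deterministic union of $e^{n(S+\delta)}$ intervals of length $n^2q^n$. The levels $l\le0$ contribute only countably many translations. Letting $\delta\to0$, we see that $G$ is carried by a set of dimension at most $S/h$.

\medskip
{\bf 2.} For the lower bound we set aside every $k$th coin, following~\cite{Shmerkin}. Let
\[
G_k=G-\sum_{j\ge1}\eps_{kj}w_{kj}\,.
\]
By Lemma~\ref{lem:dec}, $G_k$ and $G-G_k$ are independent.

\begin{Prop}
For $\nu$ outside a set of dimension zero, and for all $k\ge1$ and $x>0$,
\[
\dim G_k\ge\min\Bigl(1,\frac{S-k^{-1}\log2}h\Bigr)\,.
\]
\end{Prop}

\begin{proof}
We discard the exceptional sets in (A) for all $L$ and $\mathcal V$, and fix $\delta>0$.

We first reduce to i.i.d.\ bounded blocks. Cut the positive levels into blocks of length $L$, a multiple of $k$. Let $V_j\in\Z^L$ be the sum of the retained coins in block $j$ and of the clusters supported in that block. The $V_j$, $j\ge0$, are i.i.d. The word $(N_1,\dots,N_L)$ is the sum of $V_0$, the $L/k$ coins set aside, and a vector $R$ coming from clusters that leave the block.

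By Eq.~\eqref{mom} and dominated convergence, $\E|R|=o(L)$. A non-negative integer variable with mean $t$ has entropy at most $(1+t)\log(1+t)-t\log t$, which is concave and tends to $0$ with $t$. Hence $H[R]=o(L)$, and for large $L$
\[
H[V_0]\ge L\,(S-k^{-1}\log2-\delta)\,.
\]
Write $V_j=V_j'+V_j''$ with $V_j'=V_j1_{|V_j|\le B}$. As $H[V_0]<\infty$, we can choose $B$ so that $H[V_0'']\le\delta L$. Let $(N_n')$ be the concatenation of the $V_j'$. By (A),
\[
\dim\sum_{n\ge1}N_n'q^n\ \ge\ d:=\min\bigl(1,(S-k^{-1}\log2-2\delta)/h\bigr)\,.
\]

We now pass from $q^n$ to $w_n$. Form groups of $m$ blocks, so that group $i$ consists of the levels $imL<n\le(i+1)mL$. Put $r=q^{mL}$ and
\[
J_i=\Bigl\lfloor r^{-i-1}\sum_{n\in\text{group }i}N_n'q^n\Bigr\rfloor\,,\qquad X_i=\sum_{n\in\text{group }i}N_n'w_n\,.
\]
The $J_i$ are i.i.d., and $J_0$ differs from $\lfloor r^{-1}\sum_{n\ge1}N_n'q^n\rfloor$ by a bounded amount. So $H[J_0]\ge(d-\delta)mLh$ for large $m$. Since $|w_n-xq^n|\le x^2q^{2n}$, there is a constant $C$, independent of $m$, such that
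\begin{equation}\label{sep}
|X_i-xr^{i+1}J_i|\le Cxr^{i+1}\,,\qquad 0\le\sum_{l>i}X_l\le Cxr^{i+1}\qquad(i\ge1)\,.
\end{equation}
Fix an integer $A\ge4C$. Let $Z_i$ consist of $J_i$ modulo $A$ and of the $V_j''$ in group $i$. Then
\[
H[J_i|Z_i]\ge(d-\delta)mLh-\delta mL-\log A\,.
\]

Generate group $i$ as follows. First draw $Z_i$. Then draw a table that lists, for each possible value of $J_i$, a configuration of the group with the appropriate conditional law. Finally draw $J_i$ given $Z_i$, independently of the table, and look up the configuration.

Condition on all the $Z_i$, all the tables, group $0$, and the clusters not contained in a block. The $J_i$ with $i\ge1$ remain independent, $X_i$ is a function of $J_i$, and $G_k$ is a constant plus $\sum_{i\ge1}X_i$. If two sequences $(J_i)$ first differ at $i$, they differ there by at least $A$. By Eq.~\eqref{sep}, the corresponding values of $G_k$ then differ by at least $Cxr^{i+1}$. The open interval of radius $Cxr^{n+1}$ around the realised value therefore has conditional probability at most
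\[
\prod_{i=1}^nP(J_i|Z_i)=\exp\bigl(-nH[J_1|Z_1]+o(n)\bigr)
\]
almost surely, by the law of large numbers. Thus $\dim G_k\ge H[J_1|Z_1]/(mLh)$. Let $m\to\infty$ and then $\delta\to0$.
\end{proof}

\medskip
{\bf 3.} The coins set aside give Fourier decay. Suppose that $q^k$ is not exceptional in (B), and let $\mu$ be the law of $\sum_{j\ge0}\eps_jq^{kj}$. For large $|\xi|$ choose a multiple $n_0$ of $k$ with $q^{n_0}\asymp|\xi|^{-2/3}$. Drop the coins below $n_0$, and replace $w_n$ by $xq^n$ for the others. This gives
\[
\bigl|\E\,e(\xi(G-G_k))\bigr|\le|\hat\mu(\xi xq^{n_0})|+O(|\xi|q^{2n_0})\,.
\]
Since $|\xi|q^{n_0}\asymp|\xi|^{1/3}$ and $|\xi|q^{2n_0}\asymp|\xi|^{-1/3}$, the variable $G-G_k$ has power decay for every $x$.

\medskip
{\bf 4.} Now let $\theta=1/q\ne2$ be a Pisot number and let $x=1$. We show that $G$ is singular. As in~\cite{Erdos39}, we test the law at the frequencies $\theta^m$. In a power series only the levels near $m$ would disturb this frequency. Here all levels that divide an integer near $m$ do so, much as divisors govern the digits of Lambert series in~\cite{Erdos48}. The proof works because most integers have few divisors.

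In this part, $C$ denotes constants that depend only on $\theta$. There is $\sigma<1$ with $\|\theta^m\|\le C\sigma^{|m|}$ for all $m\in\Z$. Since $w_n=\sum_{k\ge1}(-1)^{k-1}\theta^{-kn}$ for $n\ge1$, we get
\begin{equation}\label{pisot}
\|\theta^mw_n\|\le C\sum_{k\ge1}\sigma^{|m-kn|}\,.
\end{equation}
Fix a large integer $D$, let $K\to\infty$, and put $G_{>K}=\sum_{n>K}N_nw_n$.

{\em Many frequencies survive.} Because $q\ne1/2$, we have $|q+(1-q)e(t)|\ge e^{-C\|t\|}$. For real $t_n$, a cluster contributes to $|\E\,e(\sum t_nN_n)|$ a factor at least $\exp(-2\pi\lambda(\gamma)\sum_n\gamma_n\|t_n\|)$. So Eqs.~\eqref{dec} and~\eqref{mom} give
\[
|\E\,e(\theta^mG_{>K})|\ge\exp\Bigl(-C\sum_{n>K}\|\theta^mw_n\|\Bigr)\,.
\]
Let $m\le DK$ and insert Eq.~\eqref{pisot}. The terms with $k>D$ have $kn-m\ge(k-D)n$, so they sum to at most $C$. The other terms sum to at most $CQ(m)$, where
\[
Q(m)=\sum_{j\in\Z}\sigma^{|j|}\,d_D(m+j)\,,\qquad d_D(l)=\#\{1\le k\le D:\ k\mid l\}\,.
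\]

Take $m$ uniform modulo $D!$. For each prime $\ell\le D$ let $v_\ell$ be its exponent in $\gcd(m,D!)$. The $v_\ell$ are independent, $P(v_\ell\ge i)\le\ell^{-i}$, and $d_D(m)\le\prod_\ell(1+v_\ell)$. By Mertens's theorem,
\[
\E\sqrt{Q(m)}\le C\,\E\sqrt{d_D(m)}\le C\prod_{\ell\le D}\Bigl(1+\frac{\sqrt2-1}{\ell-1}\Bigr)\le C(\log D)^{\sqrt2-1}\,.
\]
As $2\sqrt2-2<5/6$, at least half of the residues have $Q(m)\le C(\log D)^{5/6}$. For $m\le DK$ in these residue classes,
\begin{equation}\label{cD}
|\E\,e(\theta^mG_{>K})|\ge c:=\exp\bigl(-C(\log D)^{5/6}\bigr)\,.
\end{equation}
Choose an integer $L_0$ with $\theta^{L_0}\ge3$. For large $K$ there is a set $\mathcal M\subset[1,DK]$ of such $m$, with gaps at least $L_0$ and with $|\mathcal M|\ge DK/(3L_0)$. For suitable phases $\phi_m$, the function
\[
f(y)=\sum_{m\in\mathcal M}\cos(2\pi\theta^my+\phi_m)
\]
satisfies $\E f(G_{>K})\ge c|\mathcal M|$.

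{\em The value of $f$ is concentrated.} One more trade at a level $n>K$ changes $f(G_{>K})$ by at most
\[
b_n=2\pi\sum_{m\in\mathcal M}\|\theta^mw_n\|\le C\sum_{k\ge1}\sigma^{(kn-DK)_+}\le CD\,\sigma^{(n-DK)_+}\,.
\]
Put $b_n=0$ for $n\le K$. A function of a Poisson variable with mean $\lambda$, whose increments are at most $b$ in absolute value, has variance at most $\lambda b^2$. The Efron-Stein inequality, Cauchy-Schwarz and Eq.~\eqref{mom} therefore give
\[
\operatorname{Var}f(G_{>K})\le\sum_nb_n^2+\sum_\gamma\lambda(\gamma)\Bigl(\sum_n\gamma_nb_n\Bigr)^2\le C\sum_nb_n^2\le CD^3K\,.
\]
By Chebyshev's inequality, with probability tending to one $G_{>K}$ lies in
\[
A_K=\{y\in[0,1]:\ f(y)\ge c|\mathcal M|/2\}\,.
\]

{\em The set $A_K$ is small.} For $t>0$, convexity bounds $e^{tf(y)}$ by the Riesz product
\[
\prod_{m\in\mathcal M}\bigl(\cosh t+\sinh t\,\cos(2\pi\theta^my+\phi_m)\bigr)\,.
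\]
Its expansion has constant term $(\cosh t)^{|\mathcal M|}\le e^{t^2|\mathcal M|/2}$. All other terms have frequencies of modulus greater than $1/2$, since $\theta^{L_0}\ge3$. Integrate against a Fej\'er kernel that is at least $1$ on $[0,1]$ and has spectrum in $[-\frac12,\frac12]$, and take $t=c/2$. It follows that $A_K$ has Lebesgue measure at most $Ce^{-c^2|\mathcal M|/8}$.

Finally, by the ergodic theorem, with probability tending to one $\sum_{n\le K}N_n\le2K$ and $N_n=0$ for all $n\le-K$. This leaves at most $\binom{4K}{2K}\le16^K$ values for $G-G_{>K}$. So with probability tending to one, $G$ lies in a deterministic set of measure at most
\[
C\,16^K\exp\Bigl(-\frac{c^2DK}{24L_0}\Bigr)\,.
\]
By Eq.~\eqref{cD}, $c^2D\to\infty$ as $D\to\infty$. For large enough $D$ this measure tends to zero, and $G$ is singular.\footnote{The exclusion of $\theta=2$, that is $\nu=1/3$, is necessary: there $G$ has a density for every $p$. Indeed $W=\sum_{n\ge1}\eps_n2^{-n}$ is then uniform. Almost surely there is $n_0$ such that, for all $n\ge n_0$, some $\eps_j$ with $n<j\le3n/2$ equals $1$. Two such sequences that first differ at $n\ge n_0$ give values of $W$ at least $2^{-3n/2}$ apart, while $w_j-x2^{-j}=O(4^{-j})$. So $\sum\eps_nw_n$ is a bi-Lipschitz function of $W$ on each of countably many sets, which together have full measure.}

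\medskip
{\bf 5.} We next vary the prior, using the transversality method in the form given in~\cite{PS}. Assume that
\begin{equation}\label{window}
q^2<\tfrac12\,,\qquad 3H_2(q)>4h\,.
\end{equation}
Fix $x_0>0$ and a large $n_0$. It suffices to show that
\[
F_x(\eps)=\sum_{n\ge n_0}\frac{\eps_nq^n}{1+xq^n}
\]
has a density for almost every $x\in[0,x_0]$, because $xF_x$ is an independent summand of $G$.

Let $\eps$ and $\eps'$ first differ at $n$, and put $\Delta(x)=F_x(\eps)-F_x(\eps')$. Then
\[
\Delta'(x)=-\sum_{j\ge n}\frac{(\eps_j-\eps_j')\,q^{2j}}{(1+xq^j)^2}\,.
\]
Since $q^2/(1-q^2)<1$, the first term dominates when $n_0$ is large. Hence $|\Delta'|\asymp q^{2n}$ uniformly on $[0,x_0]$. With $R(\eps,\eps')=\max(|\Delta(0)|,q^{2n})$, it follows that
\begin{equation}\label{trans}
\operatorname{Leb}\{x\in[0,x_0]:\ |\Delta(x)|\le r\}\le Cr/R(\eps,\eps')\,.
\end{equation}
Indeed, if $|\Delta(0)|$ is at most a large constant times $q^{2n}$, this follows from the lower bound on $|\Delta'|$. Otherwise $|\Delta|\ge|\Delta(0)|/2$ throughout, and the set is empty unless $r\ge R/2$.

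By Egorov's theorem there is a set $\Omega$ of sequences, of probability as close to one as we like, on which the frequency of ones converges uniformly to $1-q$ along both the even and the odd indices. Fix $\eps\in\Omega$ and consider the $\eps'\in\Omega$ with $R(\eps,\eps')\le q^{4m}$. They agree with $\eps$ below $2m$, which has probability $e^{-2mH_2(q)+o(m)}$.

Now fix also all the odd digits of $\eps'$. Two candidates that first differ at an even index $j$ have values of $F_0$ at least $q^j(1-2q^2)/(1-q^2)$ apart. They are also at most $2q^{4m}$ apart, so $j\ge4m-C$. The even digits between $2m$ and $4m-C$ are therefore determined. As they come from a sequence in $\Omega$, they have probability $e^{-mH_2(q)+o(m)}$. Thus, uniformly in $\eps\in\Omega$,
\[
P\{\eps'\in\Omega:\ R(\eps,\eps')\le q^{4m}\}\le e^{-3mH_2(q)+o(m)}\,.
\]
By Eq.~\eqref{window}, $1/R$ is integrable on $\Omega\times\Omega$. Eq.~\eqref{trans} and Fatou's lemma now give
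\[
\int_0^{x_0}\!\!\int_\Omega\liminf_{r\to0}\frac{P\{\eps'\in\Omega:\ |F_x(\eps)-F_x(\eps')|\le r\}}r\,dP(\eps)\,dx<\infty\,.
\]
A measure whose lower density is finite almost everywhere with respect to itself is absolutely continuous~\cite[Theorem 2.12]{Mattila}. So for almost every $x$ the image of $P|_\Omega$ under $F_x$ has a density. Letting $P(\Omega)\to1$ along a sequence proves the claim.

\medskip
{\bf 6.} Lastly, we apply the counting argument of Erd\H os and Kahane~\cite{Erdos40,Kahane} to the prior instead of the ratio. We claim that for each $\delta>0$ there is $c>0$ with the following property. For every $a\in[\frac13,\frac12]$, and all $x>0$ outside a set of dimension at most $\delta$,
\begin{equation}\label{EK}
\sum_{j\ge1}\|y_j\|^2\ge c\log\xi\quad\text{for all large }\xi\,,\qquad\text{where }\ y_j=\frac{\xi xa^j}{1+xa^j}\,.
\end{equation}

Restrict $x$ to a compact subinterval of $(0,\infty)$, and let $a^{-5m}\le\xi<a^{-5m-5}$ with $m$ large. For $j\ge2m$ we have
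\[
y_j=\xi xa^j-\xi x^2a^{2j}+O(a^m)\,.
\]
The two main terms satisfy a common linear recursion. So the integers $K_j$ nearest to $y_j$ obey
\[
\bigl|K_j-(a^{-1}+a^{-2})K_{j+1}+a^{-3}K_{j+2}\bigr|\le40\max\bigl(\|y_j\|,\|y_{j+1}\|,\|y_{j+2}\|\bigr)+O(a^m)\,.
\]
Given $K_{j+1}$ and $K_{j+2}$, there are thus at most $42$ choices for $K_j$. There is only one if the three distances are at most $1/100$.

If the inequality in Eq.~\eqref{EK} fails at $\xi$, at most $10^5cm$ of the distances exceed $1/100$. The integers $K_{5m}$ and $K_{5m+1}$ are bounded. Working downwards, the pair $(K_{2m},K_{2m+1})$ has at most
\[
O\Bigl(\sum_{i\le3\cdot10^5cm}\binom{3m}i\,42^{\,i}\Bigr)=O(2^{\delta m/2})
\]
possible values, provided $c$ is small enough in terms of $\delta$.

This pair determines $\xi xa^{2m}\asymp a^{-3m}$ and $\xi x^2a^{4m}\asymp a^{-m}$, each up to $O(1)$. Their ratio then determines $x$ up to $O(a^m)$. The $x$ that fail at stage $m$ are therefore covered by $O(2^{\delta m/2})$ intervals of length $O(2^{-m})$. Those that fail infinitely often form a set of dimension at most $\delta$, as claimed.

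\medskip
We can now assemble the proofs of the two theorems. Theorem~\ref{T1}(a) follows from {\bf 1.} and Lemma~\ref{lem:crit}. Let $E$ consist of the exceptional $\nu$ of the Proposition and of those $\nu$ for which some $q^k$ is exceptional in (B). Since $\dim G\ge\dim G_k$, part (b) follows from {\bf 1.} and {\bf 2.} on letting $k\to\infty$. If $\nu<\nu_c$ and $\nu\notin E$, then $S>h$, so $\dim G_k=1$ for some $k$. Part (c) then follows from {\bf 3.} and (C).

Theorem~\ref{T2}(a) was proved in {\bf 4.} For (b), note that $\nu\in[0.18,0.24]$ implies $q\in[0.612,0.695]$, so $q^2<1/2$. The concave function $3H_2(q)+4\log q$ is positive at both ends of this interval. Hence Eq.~\eqref{window} holds and {\bf 5.} applies.

For (c), let $\nu\le1/5$ and $L=\lceil(\log2)/h\rceil$, so that $a=q^L\in[\frac13,\frac12]$. Apply Eq.~\eqref{EK} with $x$ replaced by $xq^i$, for $0\le i<L$. Keeping only the clusters of size one in Eq.~\eqref{dec}, we find, for $x$ outside a set of dimension at most $\delta$ and all large $|\xi|$,
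\[
|\E\,e(\xi G)|\le\exp\Bigl(-\kappa\sum_{n\ge1}(1-\cos2\pi\xi w_n)\Bigr)\le\exp\Bigl(-8\kappa\sum_{n\ge1}\|\xi w_n\|^2\Bigr)\le|\xi|^{-8c\kappa L}\,.
\]
As $\nu\to0$ we have $\kappa\sim\sqrt{\nu/2}$ and $L\sim(\log2)/(2\nu)$, so $\kappa L\to\infty$. Once $8c\kappa L>s+1$, Fourier inversion gives a density of class $C^s$. \qed

\section{Discussion}\label{sec:disc}

The inequality of~\cite{TMZ} relates the mean gain to the entropy of the asset value. The fine structure of the gain is governed by another entropy, that of the record of informed trades. When more than about half of the traders are informed, the price converges so fast that this record is too predictable to spread the gain over a set of positive length. With fewer informed traders it is, generically, random enough. The transition concerns the total gain, since at any finite time the gain takes finitely many values.

Several points remain open. We have only bracketed $\nu_c$, and we do not know the nature of the law at $\nu_c$ itself. Theorem~\ref{T2} removes the exceptional temperatures, for almost every prior, only near $\nu=0$ and on $[0.18,0.24]$. It would be interesting to know the largest interval $(0,\nu_*)$ on which this can be done, and to identify all the singular priors at $\nu=\sqrt5-2$.

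\end{document}
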